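\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\eps}{\varepsilon}

\title{Adaptive Risk Assessment and the Limits of Holdout Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sup norm estimate of the Cumulative Distribution Function (CDF) of a model's loss evaluates all Lipschitz risk functionals at once. For models fixed in advance, it takes no more data than estimating the expected loss. We study $k$ models chosen adaptively and assessed on one holdout set. About $\sqrt k$ samples are known to suffice for expected losses. We prove that loss CDFs with error $\eps$ take $(1+o(1))\,k/(2\eps)$ samples, and that the same is true of a single quantile. We then identify the cause of this gap for a general class of statistical tasks. If $m$ is the sample complexity of solving a task once with a replicable algorithm, then $k\ge m$ adaptive instances take $\Theta(\sqrt{km})$ samples, and $k\le m$ instances take $\Omega(k)$. These bounds allow a fixed slack in accuracy and hide no logarithmic factors. The lower bounds hold for all mechanisms. Thus a holdout set can be reused at sublinear cost if and only if the task is replicably solvable, and no rate between $\sqrt k$ and $k$ occurs.
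\end{abstract}

\section{Introduction}

Models are often judged by more than their average loss. Tail averages, quantiles and variances all matter in applications, and different users care about different ones. \citet{leqi2022} give one recipe for a large family of such criteria: estimate the CDF of the loss in sup norm and plug it into each risk functional. For $k$ models fixed in advance, $O(\eps^{-2}\log(2k))$ samples suffice, which is the same order as for their expected losses.

However, models are seldom fixed in advance. A practitioner inspects the loss distribution of one model on the holdout set and uses it to design the next. The resulting models need not lie in any class with uniform convergence. A fresh holdout for each model is always valid, at a cost linear in $k$. The main achievement of adaptive data analysis is that, for expected losses, about $\sqrt k$ samples suffice \citep{dwork2015,bassily2016}. Does this saving extend to loss distributions? More generally, which statistical tasks allow a holdout to be reused?

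We show that the saving does not extend. For each accurate loss CDF, every mechanism can be forced to use up $1/(2\eps)$ holdout points, and asymptotically this many suffice. Under adaptivity, assessing all Lipschitz risks is therefore quadratically more expensive than assessing any one of them.

We answer the second question in terms of replicability. An algorithm is replicable if two runs, with the same random seed and independent samples, usually give the same output \citep{impagliazzo2022}. Stability conditions of this kind are known to be sufficient for reuse. We prove a converse: any mechanism that answers $k$ adaptive queries with $n\ll k$ samples yields a replicable algorithm that uses $O(n^2/k)$ samples. We also give a matching construction in the other direction.

Our contributions are as follows:
\begin{enumerate}
\item The adaptive sample complexity of CDF and quantile estimation, including the leading constant (Section~\ref{sec:cdf}).
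\item A characterization of the adaptive sample complexity of general tasks by their replicable sample complexity, and the resulting dichotomy between $\sqrt k$ and $k$ (Section~\ref{sec:general}).
\item Consequences for risk assessment, including an $\Omega(\min\{k,\sqrt{k\log^*R}\})$ lower bound for losses on a grid of size $R$ (Section~\ref{sec:risk}).
\end{enumerate}

\section{Related Literature}

Risk assessment through the loss CDF was developed by \citet{huang2021} for contextual bandits and by \citet{leqi2022} for supervised learning. In the latter work, the model may depend on the data only within a class of bounded complexity.

For adaptively chosen means and low-sensitivity queries, differential privacy gives mechanisms with $\widetilde O(\sqrt k/\eps^2)$ samples \citep{dwork2015,bassily2016}. Bounded noise removes the logarithms in $k$ \citep{dagan2022}. Fingerprinting arguments show that $\Omega(\sqrt k)$ samples are needed \citep{hardt2014,steinke2015}. \citet{feldman2017} and \citet{blanc2023} answer adaptive median queries at the $\sqrt k$ rate, with bounds that grow with the size of a finite range. We show that no mechanism can avoid a dependence on the range. \citet{ligett2019} give a stability notion that is necessary and sufficient for a given mechanism to generalize on linear queries. Our question is different: we ask which tasks admit a good mechanism, and at what sample size.

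Medians and thresholds over infinite domains cannot be learned privately \citep{bun2015,alon2019}. For threshold learning, about $1/\eps$ public examples are necessary and sufficient to remove this obstacle \citep{abm2019}. These results restrict private algorithms only, but they suggest the rate in Section~\ref{sec:cdf}. Our tracing step is a version of the interior point fingerprinting codes of \citet{bun2015}. Replicability is closely tied to approximate differential privacy and to total variation indistinguishability \citep{ghazi2021,bun2023,kalavasis2023}, and \citet{impagliazzo2022} observed that it permits data reuse. To our knowledge, neither the converse nor the rate $\sqrt{km}$ was known.

\section{Preliminaries}

Let $\Z$ be an uncountable standard Borel space of data points. A \emph{mechanism} receives a holdout set of $n$ independent draws from a distribution $P$ on $\Z$, which it does not know. An \emph{analyst} may know $P$ but does not see the holdout set. In round $t\in[k]:=\{1,\dots,k\}$, the analyst uses the earlier answers to choose a Borel query $\varphi_t:\Z\to\X$, where $\X$ is a standard Borel space. The mechanism sees the whole map $\varphi_t$ and returns an answer $a_t$. It may be randomized, stateful and computationally unbounded, subject only to measurability.

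The quality of an answer is measured by $\err(a_t,D_t)$, where $D_t$ is the law of $\varphi_t(Z)$ for $Z\sim P$. A mechanism is \emph{$(k,\eps)$-accurate} if, for every $P$ and every analyst,
\[
\Prob\big(\err(a_t,D_t)\le\eps\text{ for all }t\in[k]\big)\ge 2/3 .
\]
We write $n^*(k,\eps)$ for the least $n\ge1$ for which such a mechanism exists.

For $x\in\X^N$, let $P_x$ be its empirical distribution and let $x_{-i}$ be $x$ with entry $i$ deleted. We write $Dg=\E_{X\sim D}\,g(X)$. The Hellinger distance $h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$ satisfies $\TV\le h$ and $h^2\le2\TV$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Holdout Reuse for CDF Estimation}\label{sec:cdf}

In this section, $\X=[0,1]$ and $\varphi_t$ is the loss of the $t$-th model. Let $F$ be the CDF of $D$. A \emph{CDF query} is answered by a CDF $\widetilde F$, with error $\|\widetilde F-F\|_\infty$. A \emph{value-at-risk query} at level $\alpha$ is answered by a number $y$, with the rank error
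\begin{equation}\label{eq:var}
\err(y,D)=\max\{F(y^-)-\alpha,\ \alpha-F(y)\}.
\end{equation}
The proofs for this section are in Appendix~\ref{app:cdf}.

\begin{theorem}\label{thm:cdf}
Let $0<\eps<\min\{\alpha,1-\alpha\}$. Then
\[
\frac{k-1}{2\eps}\;<\;n^*_{\rm VaR}(k,\eps)\;\le\;n^*_{\rm CDF}(k,\eps)\;\le\;(1+o(1))\frac{k}{2\eps}.
\]
The first two inequalities hold for every $k$. In the last, $k\to\infty$ with $\eps$ fixed.
\end{theorem}

For comparison, giving each model its own empirical CDF takes order $k\log k/\eps^2$ samples. Reuse improves the dependence on $\eps$, but it cannot make the cost sublinear in $k$.

\subsection{Lower Bound}

The analyst assigns losses so that an accurate quantile gives away a member of the holdout set. The losses come from the following lemma. Sequences of this kind are known; see, for example, \citet{gravin2023}.

\begin{lemma}\label{lem:ramsey}
For $L\ge2$ and $\beta\in(0,1)$, there is an integer $R_0$ with $\log^*R_0\le C(L+\log^*(1/\beta))$ and a random sequence $w_1<\dots<w_L$ in $[R_0]$ such that, for every $a<L$, the laws of $w_{-a}$ and $w_{-(a+1)}$ are within $\beta$ in total variation.
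\end{lemma}

Once a holdout point is identified, the analyst gives it loss zero and keeps all other points in the same order. The mechanism must then give away another point from essentially the same band of ranks. That band has probability about $2\eps$, so it contains only about $2\eps n$ holdout points.

\subsection{Upper Bound}

The mechanism divides the holdout into a reference set of size $o(k)$ and a pool. For each query it publishes the losses of about $1/(2\eps)$ pool points, whose ranks in the reference set lie near a randomly shifted grid. The selection is randomized enough to keep the reference set representative. The random shift ensures that no part of the pool runs out before the rest.

\section{Holdout Reuse for General Tasks}\label{sec:general}

We now determine what separates quantiles from means. The proofs for this section are in Appendix~\ref{app:general}.

\subsection{Tasks and Replicability}

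\begin{definition}[Task]
A task consists of a space $\X$, a countable set $\Out$ of answers and, for each $o\in\Out$, a nonempty family $\mathcal G_o$ of Borel tests $g:\X\to[-1,1]$. Its error is $\err(o,D)=\sup_{g\in\mathcal G_o}Dg$.
\end{definition}

Examples include estimating a vector of bounded means, estimating a quantile or CDF of rational-valued losses, and learning a distribution in Wasserstein or total variation distance. Minimizing a loss $\ell\in[0,1]$ against a hypothesis class $\mathbb F$ is also a task, with tests $\ell_o-\ell_f$ for $f\in\mathbb F$. In that case a query specifies the features and labels on which to train.

\begin{definition}[Sample complexities]
Let $m_0(\eps)$ be the least $m\ge0$ for which an algorithm $A$ with random seed $r$ satisfies, for every distribution $D$ on $\X$ and $X\sim D^m$,
\[
\Prob\big(\err(A(X;r),D)>\eps\big)\le1/10 .
\]
The replicable sample complexity $m(\eps)$ is the least $m$ for which such an algorithm also satisfies
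\[
\Prob\big(A(X;r)\ne A(X';r)\big)\le1/10
\]
for every $D$ and independent $X,X'\sim D^m$. Either quantity may be infinite.
\end{definition}

Neither quantity involves interaction. Our main theorem shows that they control the adaptive problem.

\begin{theorem}\label{thm:main}
For every task, $k\ge1$, $\eps\ge0$ and $\tau\in(0,1]$,
\begin{align}
n^*(k,\eps)&\ \ge\ c\,\min\Big\{k,\ \ \tau^3\sqrt{k\,m(\eps+\tau)}\Big\},\label{eq:lower}\\
n^*(k,\eps+\tau)&\ \le\ C\,\min\Big\{\tau^{-2}k\,(m_0(\eps)+1),\ \ m(\eps)+\tau^{-2}\sqrt{k\,(m(\eps)+1)}\Big\}.\label{eq:upper}
\end{align}
\end{theorem}

Up to the fixed slack $\tau$, the adaptive sample complexity is therefore of order $\sqrt{km}$ whenever $k\ge m\ge1$. If $m_0$ is bounded, it is of order $\min\{k,\sqrt{km}\}$ for all $k$. The constants do not depend on the task.

\begin{corollary}\label{cor:dichotomy}
Suppose that $m_0(\eps)<\infty$ for all $\eps>0$. Then exactly one of the following holds.
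\begin{enumerate}
\item $m(\eps)<\infty$ for every $\eps>0$, and $n^*(k,\eps)=O(\sqrt k)$ for every $\eps>0$.
\item $m(\eps_0)=\infty$ for some $\eps_0>0$, and $n^*(k,\eps)=\Theta(k)$ for every $\eps\in(0,\eps_0)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply \eqref{eq:upper} at a smaller accuracy parameter for the upper bounds. In the second case, apply \eqref{eq:lower} with $\tau=\min\{1,\eps_0-\eps\}$.
\end{proof}

\subsection{Leave-One-Out Cost}

Both halves of Theorem~\ref{thm:main} pass through one quantity. It is a Hellinger version of the average leave-one-out KL stability of \citet{feldman2018}.

\begin{definition}[Leave-one-out cost]
Let $M$ map each $x\in\X^N$ to a distribution on $\Out$. We say that $M$ has cost at most $\eta$ if there are maps $M_1,\dots,M_N$ from $\X^{N-1}$ to distributions on $\Out$ such that
\[
\sum_{i=1}^N h^2\big(M(x),M_i(x_{-i})\big)\le\eta\qquad\text{for all }x\in\X^N .
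\]
\end{definition}

The central step is that every accurate mechanism contains an algorithm of small cost.

\begin{lemma}\label{lem:extract}
Suppose that a mechanism with $n$ samples is $(k,\eps)$-accurate. For every $N$, there is an algorithm $M$ on $\X^N$ of cost at most $20n/k$ such that, for every $x$,
\[
\Prob_{o\sim M(x)}\big(\err(o,P_x)>\eps+4n/N\big)\le5/k .
\]
\end{lemma}

To prove this, we let the analyst track the posterior probability that each member of a population of size $N$ is in the holdout set. These martingales have total expected quadratic variation at most $n$. An analyst who always asks a nearly most informative query must therefore reach a history at which \emph{no} query is very informative. The law of the next answer at that history is the algorithm $M$. This use of martingale variation comes from repeated games with incomplete information \citep{aumann1995}.

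To obtain a replicable algorithm with few samples, we fill the $N$ inputs of $M$ with copies of $O(n^2/k)$ fresh draws. The multiplicities are random and heavily weighted toward the extremes, so that the cost bound controls the replacement of an entire block of copies. This gives \eqref{eq:lower}. The next two lemmas give \eqref{eq:upper}.

\begin{lemma}\label{lem:build}
Let $\tau\in(0,1]$ and $n\ge2$. There is an algorithm on $\X^n$ whose output always satisfies $\err(o,P_x)\le\eps+\tau$ and whose cost is at most
\begin{enumerate}
\item[(a)] $C(m+\tau^{-2})/n$, if $m$ is an integer with $\max\{1,m(\eps)\}\le m\le n/8$;
\item[(b)] $C(m_0(\eps)+\tau^{-2}/n)$, if $m_0(\eps)<\infty$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:transfer}
Let $M$ be an algorithm on $\X^n$ of cost at most $\eta$ whose output always satisfies $\err(o,P_x)\le\eps$. If $n\ge288k\eta/\tau^2$, then the mechanism that draws $a_t$ from $M(\varphi_t(Z_1),\dots,\varphi_t(Z_n))$ is $(k,\eps+\tau)$-accurate.
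\end{lemma}

\section{Holdout Reuse for Risk Assessment}\label{sec:risk}

\paragraph{One risk versus all risks.}
Call a risk functional $\rho$ Lipschitz if $|\rho(F)-\rho(F')|\le\|F-F'\|_\infty$. Its plug-in estimate has sensitivity $1/n$, and it has bias $O(n^{-1/2})$ by the Dvoretzky--Kiefer--Wolfowitz inequality. Hence one Lipschitz risk per model can be reported with $\widetilde O(\sqrt k/\eps^2)$ samples \citep{bassily2016}. Reporting all of them amounts to reporting the CDF, because each map $F\mapsto F(r)$ is a Lipschitz risk. By Theorem~\ref{thm:cdf}, this takes order $k/\eps$ samples.

The choice of metric matters. For losses in $[0,1]$, an estimate with Wasserstein error $\eps$ can be assembled from $O(1/\eps)$ means. Risks that are H\"older in Wasserstein distance, such as the conditional value at risk, can therefore still be assessed simultaneously at the $\sqrt k$ rate. Without adaptivity, the two metrics have the same worst-case sample complexity.

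\paragraph{Finite precision.}
The linear lower bound needs finely spaced loss values. Theorem~\ref{thm:main} turns it into a bound for every grid and every $k$. The proof is in Appendix~\ref{app:risk}.

\begin{corollary}\label{cor:grid}
For median queries with losses and answers in $\{0,1/R,\dots,1\}$, where $R\ge C$,
\[
n^*(k,1/4)\ \ge\ c\,\min\big\{k,\sqrt{k\log^*R}\big\}\qquad\text{for all }k .
\]
\end{corollary}

\paragraph{Reusing training data.}
For risk minimization, Corollary~\ref{cor:dichotomy} says that one data set of size $o(k)$ supports $k$ adaptively designed training runs, at every accuracy, exactly when the class can be learned replicably. In binary classification, replicable learning implies private learning \citep{ghazi2021,bun2023}, which requires finite Littlestone dimension \citep{alon2019}. Finite VC dimension alone is thus not enough for sublinear reuse.

\section{Discussion}

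We have shown that the cost of reusing a holdout set is governed by the cost of solving one instance replicably. For loss CDFs in sup norm, this cost is linear in the number of models, with slope $1/(2\eps)$.

Several questions remain. First, the dependence on the slack $\tau$ in Theorem~\ref{thm:main} is not sharp, and Theorem~\ref{thm:cdf} is sharp only as $k\to\infty$ for fixed $\eps$. Second, for $k<m$ our general bounds differ by a factor that can be as large as $m_0$. Third, both reductions ignore computation. Finally, our analysts know $P$ and use losses of very high precision. The lower bounds rule out distribution-free guarantees, and it would be useful to know which restrictions on the analyst restore sublinear reuse.

\appendix

\section{Hiding the Query}

Both lower bounds begin by preventing the mechanism from seeing query values outside its sample. The one-time pad argument is due to \citet{hardt2014} and \citet{steinke2015}.

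\begin{lemma}\label{lem:pad}
Suppose that a mechanism with $n$ samples answers all $k$ queries within error $\eps$ with probability at least $p_0$, for every $P$ and every analyst. Let $N\ge1$. There is a random element $\omega$, which includes the set $S$ formed by $n$ independent uniform draws from $[N]$, and there are rules
\[
a_t=a_t(\omega,x^1_S,\dots,x^t_S)
\]
with the following property. If each $x^t\in\X^N$ is chosen using the earlier answers and independent coins, then with probability at least $p_0$ we have $\err(a_t,P_{x^t})\le\eps$ for all $t\in[k]$.
\end{lemma}

\begin{proof}
Let $\mathbb T=\mathbb R/\mathbb Z$. Identify $\Z$ with $[N]\times\mathbb T^k$ by a Borel isomorphism, and fix Borel maps $e:\X\to\mathbb T$ and $d:\mathbb T\to\X$ with $d\circ e$ the identity. Draw $U_1,\dots,U_N$ independently and uniformly from $\mathbb T^k$. Let $P$ be uniform on the points $(i,U_i)$, and let $S$ be the set of indices in the holdout. Submit $x^t$ as the query
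\[
\varphi_t(i,u)=d(u_t+c_{t,i}),\qquad c_{t,i}=e(x^t_i)-U_{i,t}.
\]
Then $D_t=P_{x^t}$, so the success probability is at least $p_0$ for every value of the $U_i$. For $i\notin S$, the variable $U_{i,t}$ is unused before round $t$. Hence the $c_{t,i}$ with $i\notin S$ are independent uniform variables, given $x^t$, the earlier interaction and the rest of the mechanism's view. Replacing them by fresh uniform variables leaves the law of $(S,x^1,a_1,\dots,x^k,a_k)$ unchanged. Let $\omega$ consist of the holdout, these fresh variables and the mechanism's coins.
\end{proof}

\section{Proof of Results in Section~\ref{sec:cdf}}\label{app:cdf}

The middle inequality of Theorem~\ref{thm:cdf} holds because, if $\|\widetilde F-F\|_\infty\le\eps$, then $\inf\{r:\widetilde F(r)\ge\alpha\}$ has rank error at most $\eps$.

\subsection{Proof of Lemma~\ref{lem:ramsey}}

Consider a zero-sum game. The minimizer chooses the law of an increasing sequence $w\in[R_0]^L$. The maximizer chooses functions $f_1,\dots,f_{L-1}$ from $(L-1)$-subsets of $[R_0]$ to $[0,1]$. The payoff is
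\[
\E\sum_{a<L}\big[f_a(w_{-a})-f_a(w_{-(a+1)})\big].
\]
For a fixed law, the largest payoff is the sum of the total variation distances in the lemma.

Now fix the $f_a$, and color each $(L-1)$-subset by the vector $(\lfloor Lf_a/\beta\rfloor)_{a<L}$. There are at most $(L/\beta+1)^L$ colors. If $R_0$ is the corresponding Ramsey number, some $L$-set has all its $(L-1)$-subsets of one color. This set has payoff at most $\beta$. The payoff is bilinear on compact convex sets, so the minimax theorem gives the required law. By \citet{erdos1952}, the Ramsey number is at most a tower of height $L$ whose top entry is polynomial in $L$ and the number of colors. This gives the bound on $\log^*R_0$. \qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:cdf}}

Take $N$ with $k/N<\alpha-\eps$, and use the rules of Lemma~\ref{lem:pad}. The analyst keeps a set $K\subseteq[N]$ of accused indices, initially empty. In each round it draws a fresh sequence from Lemma~\ref{lem:ramsey} with $L=2N+1$, and divides it by a fixed $R\ge R_0$. Write the result as
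\[
0<u_0<v_1<u_1<\dots<v_N<u_N\le1 .
\]
Let $i_1<\dots<i_{N'}$ be the indices outside $K$. Give loss $v_j$ to index $i_j$, and loss $0$ to the indices in $K$. If the answer $y$ lies in $[u_{j-1},u_j)$ for some $j\le N'$, add $i_j$ to $K$.

\textbf{Step 1: false accusations are rare.}
Condition on $\omega$ and the earlier rounds, and suppose $i_j\notin S$. Then $y$ is a function of $(v_l)_{l\ne j}$. The indicator of $\{y<v_j\}$ is a function of the sequence with $u_j$ deleted. The same function, applied to the sequence with $v_j$ deleted, is the indicator of $\{y<u_j\}$. So the probabilities of these events differ by at most $\beta$. The same holds for $\{y<v_j\}$ and $\{y<u_{j-1}\}$. Thus $i_j$ is accused with probability at most $2\beta$. Over all rounds, the probability of accusing an index outside $S$ is at most $2\beta Nk$.

\textbf{Step 2: each accurate answer accuses a central index.}
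Suppose $y$ has error at most $\eps$ in \eqref{eq:var}. Since $|K|/N<\alpha-\eps$ and $\alpha+\eps<1$, we have $v_1\le y\le v_{N'}$. So some $i_j$ is accused. At most $|K|+j$ losses are at most $y$, and at least $|K|+j-1$ are below $y$. Therefore
\[
(\alpha-\eps)N\le|K|+j\le(\alpha+\eps)N+1 .
\]
Since $j\le i_j\le j+|K|$, the index $i_j$ lies in the fixed interval $[(\alpha-\eps)N-k,\ (\alpha+\eps)N+1]$. This interval contains at most $2\eps N+k+2$ integers.

If all answers are accurate and no accusation is false, then $S$ contains $k$ distinct members of this interval. Hence
\begin{equation}\label{eq:binom}
p_0\le\Prob\Big(\mathrm{Bin}\big(n,\min\{1,\,2\eps+\tfrac{k+2}{N}\}\big)\ge k\Big)+2\beta Nk .
\end{equation}
Let $\beta\to0$ and then $N\to\infty$. This gives $\Prob(\mathrm{Bin}(n,2\eps)\ge k)\ge2/3$. A binomial distribution has a median no larger than the ceiling of its mean \citep{kaas1980}. Thus $k\le\lceil2\eps n\rceil<2\eps n+1$. \qed

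\subsection{Proof of the Upper Bound in Theorem~\ref{thm:cdf}}

Fix $\tau\in(0,\eps/4)$ and put
\[
\Delta=2\eps-2\tau,\qquad s=(\log k)^{-2},\qquad n_0=\lceil k^{3/4}\rceil,\qquad n_1=\lceil(1+3\tau)k/\Delta\rceil .
\]
We show that $n_0+n_1$ samples give success probability $1-o(1)$. Letting $\tau\to0$ then proves the bound. All estimates below are uniform in $P$ and the analyst, and their constants may depend on $\eps$ and $\tau$.

Append an independent uniform tie-breaker to each data point, and let $P$ denote the law of the extended point. The $t$-th query orders points by loss and then by tie-breaker. Let $U_t(z)$ be the $P$-measure of the points that are at most $z$ in this order. Under $P$, the variable $U_t$ is uniform on $[0,1]$. If $F_t$ is the loss CDF, then
\begin{equation}\label{eq:rank}
F_t(\varphi_t(z)^-)\le U_t(z)\le F_t(\varphi_t(z)).
\end{equation}
The first $n_0$ samples form the reference set $A$. Let $R_t(z)$ be the fraction of $A$ that is at most $z$.

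\textbf{An ideal mechanism.}
In round $t$, draw $\theta$ uniformly from $[0,\Delta)$. Let $u_1<\dots<u_J$ be the points of $\theta+\Delta\mathbb Z$ in $[\tau,1-\tau]$. For each $j$, draw $z_j$ from the density $p_j$ with respect to $P$ that is proportional to
\[
w_j(z)=\exp\big(-|R_t(z)-u_j|/s\big).
\]
This is the exponential mechanism of \citet{mcsherry2007} with base measure $P$.

If exactly $j$ of the drawn losses are at most $r\in[0,1)$, let $\widetilde F(r)$ be the midpoint of $[u_j-\tau,u_{j+1}+\tau]$. Here the left endpoint is $0$ when $j=0$, and the right endpoint is $1$ when $j=J$. Set $\widetilde F=0$ on $(-\infty,0)$ and $\widetilde F=1$ on $[1,\infty)$. Each of the intervals has length at most $\Delta+2\tau=2\eps$. Suppose that $|U_t(z_j)-u_j|\le\tau$ for all $j$. Then the $z_j$ are in increasing order, and \eqref{eq:rank} places $F_t(r)$ in the chosen interval. So the answer has error at most $\eps$.

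\textbf{Step 1: the reference set stays accurate.}
Let $T$ consist of the analyst's coins, all shifts and all drawn points. Changing one point of $A$ changes each $\log p_j$ by at most $a=2/(n_0s)$. The KL divergence between the two versions of a draw is then at most $a(e^a-1)=O(a^2)$. There are $O(k)$ draws. By independence of the points of $A$ and the chain rule,
\[
I(A;T)\le\sum_{i=1}^{n_0}I(A_i;T\mid A_{-i})=O(n_0ka^2)=O(k^{1/4}\log^4k).
\]
The $k(k+1)$ functions $\Ind\{U_t\le l/k\}$, with $t\in[k]$ and $0\le l\le k$, are determined by $T$. Let $G$ be the largest absolute difference between the mean of one of them on $A$ and its mean under $P$. As in \citet{russo2016}, the Donsker--Varadhan inequality and Hoeffding's lemma give, for all $\lambda>0$,
\[
\lambda\,\E G\le I(A;T)+\log(2k(k+1))+\lambda^2/(8n_0).
\]
So $\E G=O(k^{-1/4}\log^2k)$. By monotonicity, $\|R_t-U_t\|_\infty\le G+1/k$. Call round $t$ \emph{regular} if $\|R_t-U_t\|_\infty\le k^{-1/8}$. With probability $1-o(1)$, all rounds are regular.

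In a regular round, $p_j(z)\le(1+o(1))\,e^{-|U_t(z)-u_j|/s}/(2s)$ for all $z$. Consequently,
\begin{equation}\label{eq:load}
\Prob\big(|U_t(z_j)-u_j|>\tau\big)\le2e^{-\tau/s},\qquad p_j\le\frac1s,\qquad \E_\theta\sum_jp_j(z)\le\frac{1+o(1)}{\Delta}.
\end{equation}
The first bound is $o(1/k)$, so the ideal mechanism succeeds with probability $1-o(1)$.

\textbf{Step 2: sampling without knowing $P$.}
We use soft local times \citep[Section 4]{popov2015}. Take infinitely many independent draws from $P$, and give them as heights the arrival times of a rate-one Poisson process. The pairs $(z,y)$ form a Poisson process with intensity $P\otimes\text{Lebesgue}$. Start with the function $H\equiv0$. To make a draw with weight $w$, select the unused pair that minimizes $\xi=(y-H(z))/w(z)$, and replace $H$ by $H+\xi w$.

The cited result states the following, conditionally on the past. The selected $z$ has density $p=w/Pw$. The increment of $H$ is $\zeta p$, where $\zeta$ is a standard exponential variable independent of $z$. The unused pairs, with heights measured from the new $H$, again form an independent Poisson process with the same intensity.

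This procedure therefore implements the ideal mechanism without using $P$. The real mechanism runs it on the first $n_1$ pairs only. The two agree if every pair selected by the ideal mechanism is among these. With probability $1-o(1)$, the first $n_1$ pairs include all pairs of height at most $(1+2\tau)k/\Delta$. It remains to bound the selected heights.

\textbf{Step 3: the pool is not exhausted.}
Stop the process just before the first irregular round. Given $A$, regularity is determined before the round's shift and draws. Fix $z$. By \eqref{eq:load}, the increase of $H(z)$ in one round has conditional mean at most $(1+o(1))/\Delta$ and conditional fourth moment $O(s^{-4})$. Burkholder's inequality bounds the fourth moment of the centered sum by $O(k^2s^{-4})$. Hence the final value of $H(z)$ satisfies
\[
\Prob\big(H(z)>(1+\tau)k/\Delta\big)=O(k^{-2}s^{-4}).
\]
Each of the $O(k)$ draws has conditional density at most $1/s$. By Fubini's theorem, the probability that some draw lands where $H$ already exceeds $(1+\tau)k/\Delta$ is $O(k^{-1}s^{-5})=o(1)$. The height of a selected pair is the previous value of $H$ at its location plus at most $\zeta/s$. With probability $1-o(1)$, every $\zeta/s$ is at most $\tau k/\Delta$. So all selected heights are at most $(1+2\tau)k/\Delta$ with probability $1-o(1)$. \qed

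\section{Proof of Results in Section~\ref{sec:general}}\label{app:general}

\subsection{Proof of Lemma~\ref{lem:extract}}

Use the rules of Lemma~\ref{lem:pad} with $p_0=2/3$. We define a deterministic analyst recursively. Let $\mathcal H$ be a history of queries and answers that has positive probability, and put $p_i=\Prob(i\in S\mid\mathcal H)$. The conditional law of $\omega$ given $\mathcal H$ does not depend on the next query.

For a possible next query $x$, let $Q(x)$ be the law of the answer given $\mathcal H$. When $p_i<1$, let $Q_i(x)$ be its law given both $\mathcal H$ and $i\notin S$. Then $Q_i(x)$ does not depend on $x_i$. Let $p_i'$ be the posterior probability of $i\in S$ after the answer, and define
\[
V(\mathcal H,x)=\sum_{i=1}^N\E\big[(p_i'-p_i)^2\mid\mathcal H\big],\qquad
B(\mathcal H,x)=\Prob_{o\sim Q(x)}\big(\err(o,P_x)>\eps\big).
\]
Put $W(\mathcal H)=\sup_x\,[V(\mathcal H,x)/n+B(\mathcal H,x)]$. The analyst asks a query that attains at least half of this supremum.

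Each posterior is a martingale in $[0,1]$ with mean $\Prob(i\in S)$. So the expected sum of $V$ over all rounds is at most $\sum_i\Prob(i\in S)\le n$. The expected sum of $B$, over the rounds with no earlier inaccurate answer, equals the failure probability. This is at most $1/3$. The expected number of such rounds is at least $2k/3$. Hence
\[
\frac{2k}{3}\cdot\frac12\inf_{\mathcal H}W(\mathcal H)\le\frac43 ,
\]
and some history has $W(\mathcal H)\le5/k$. Fix it.

By Bayes' rule, the answer $o$ gives $1-p_i'=(1-p_i)\,Q_i(x)(o)/Q(x)(o)$. Therefore
\[
\E\big[(p_i'-p_i)^2\mid\mathcal H\big]=(1-p_i)^2\sum_o\frac{\big(Q_i(x)(o)-Q(x)(o)\big)^2}{Q(x)(o)}\ \ge\ (1-p_i)^2\,h^2\big(Q(x),Q_i(x)\big).
\]
Let $K=\{i:p_i>1/2\}$. Since $\sum_ip_i\le n$, we have $|K|\le2n$. For every $x$,
\[
\sum_{i\notin K}h^2\big(Q(x),Q_i(x)\big)\le4V(\mathcal H,x)\le20n/k .
\]
Fix $x_0\in\X$, and let $\bar x$ be $x$ with its entries in $K$ replaced by $x_0$. Define $M(x)=Q(\bar x)$. Take $M_i(x_{-i})=Q_i(\bar x)$ for $i\notin K$, and $M_i(x_{-i})=Q(\bar x)$ for $i\in K$. This gives cost at most $20n/k$. Replacing $x$ by $\bar x$ changes the error of any answer by at most $4n/N$, and $B(\mathcal H,\bar x)\le5/k$. This gives the accuracy claim. \qed

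\subsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}

Let $n=n^*(k,\eps)$. We may assume that $n\le c_0k$ for a small absolute constant $c_0$. In particular, $k\ge200$. For a large absolute constant $C_0$, put
\[
\eta=\frac{20n}{k},\qquad b=\Big\lceil\frac8{\tau^2}+\frac{C_0n^2}{\tau k}\Big\rceil,\qquad L=\Big\lceil\frac{8n}{\tau b}\Big\rceil,\qquad N=bL .
\]
Then $4n/N\le\tau/2$ and $L\eta\le20c_0+160/C_0$. Choose the constants so that $12\sqrt{L\eta}\le1/40$.

Take $M$ from Lemma~\ref{lem:extract}. Write $f(x)=\sqrt{M(x)}\in\ell^2(\Out)$ and $d_i(x)=h(M(x),M_i(x_{-i}))$. Then $\sum_id_i(x)^2\le\eta$. If $x$ and $x'$ differ only in entry $i$, then
\begin{equation}\label{eq:edge}
\|f(x)-f(x')\|\le d_i(x)+d_i(x').
\end{equation}

Fix a distribution $D$ on $\X$. We build a random input $Y\in\X^N$ from $2b$ samples of $D$. Split $[N]$ into $b$ blocks of $L$ slots. For each block $j$, draw independently:
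\begin{itemize}
\item two samples $X_j,X_j'\sim D$;
\item a uniformly random ordering $\pi_j$ of the slots of the block;
\item an integer $W_j$, obtained by choosing $l\in[L]$ with probability $l^{-1/2}/\kappa$ and then taking $l$ or $L-l$ with equal probability. Here $\kappa=\sum_{l\le L}l^{-1/2}\le2\sqrt L$.
\end{itemize}
The first $W_j$ slots in the order $\pi_j$ receive $X_j$. The remaining slots of the block receive $X_j'$.

\textbf{Step 1: sweeping one block.}
Fix $j$, and let $Y^l$ be $Y$ with $W_j$ replaced by $l$. Define
\[
\Lambda_j=\sum_{l=1}^L\|f(Y^l)-f(Y^{l-1})\|,\qquad e_l=\E\sum_{i\in\text{block }j}d_i(Y^l)^2 .
\]
The input $Y^l$ depends on $\pi_j$ only through the set of its first $l$ slots. Given that set, $\pi_j(l)$ is uniform in it, and $\pi_j(l+1)$ is uniform in the rest of the block. Thus
\[
\E\,d_{\pi_j(l)}(Y^l)^2\le\frac{e_l}{l},\qquad \E\,d_{\pi_j(l)}(Y^{l-1})^2\le\frac{e_{l-1}}{L-l+1}.
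\]
By \eqref{eq:edge}, Minkowski's inequality and Jensen's inequality,
\begin{equation}\label{eq:sweep}
(\E\Lambda_j^2)^{1/2}\le\sum_{l=1}^L\frac{\sqrt{e_l}+\sqrt{e_{L-l}}}{\sqrt l}=2\kappa\,\E\sqrt{e_{W_j}}\le4\sqrt{L\,\E e_{W_j}} .
\end{equation}
Now $\E e_{W_j}=\E\sum_{i\in\text{block }j}d_i(Y)^2$, and the input $Y$ here is the same for all $j$. Hence $\sum_j\E\Lambda_j^2\le16L\eta$.

\textbf{Step 2: replicability.}
Let $Y^{[j]}$ be $Y$ with block $j$ redrawn, using new samples $\widetilde X_j,\widetilde X_j'$. We pass from $Y$ to $Y^{[j]}$ in three moves. First make the block constant and equal to $X_j'$. Then make it constant and equal to $\widetilde X_j$. Finally, give it its new contents. Each move changes $f$ by at most a random variable with the law of $\Lambda_j$. Hence $\E\|f(Y)-f(Y^{[j]})\|^2\le9\,\E\Lambda_j^2$.

Let $\widetilde Y$ be an independent copy of $Y$. The Efron--Stein inequality, applied to each coordinate of $f$, gives
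\[
\E\|f(Y)-f(\widetilde Y)\|^2\le\sum_j\E\|f(Y)-f(Y^{[j]})\|^2\le144L\eta .
\]
Therefore $\E\TV(M(Y),M(\widetilde Y))\le1/40$.

Given the $2b$ samples, let $\mu$ be the average of $M(Y)$ over the orderings and the $W_j$. By convexity, two independent copies of $\mu$ have expected total variation distance at most $1/40$. Correlated sampling draws from every distribution on a countable set with a common seed, so that the outputs for $\mu$ and $\mu'$ differ with probability at most $2\TV(\mu,\mu')$ \citep{holenstein2007,kalavasis2023}. Drawing from $\mu$ in this way gives an algorithm whose two runs disagree with probability at most $1/20$. The algorithm does not depend on $D$.

\textbf{Step 3: accuracy.}
Let $\nu$ be any distribution on $\Out$ with $\E\TV(M(Y),\nu)\le1/40$, and draw $o\sim\nu$ independently of $Y$. By Lemma~\ref{lem:extract},
\[
\Prob\big(\err(o,P_Y)>\eps+\tau/2\big)\le5/k+1/40\le1/20 .
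\]
Suppose that $\err(o,D)>\eps+\tau$, and choose $g\in\mathcal G_o$ with $Dg>\eps+\tau$. Then $P_Yg$ is an average of $b$ independent variables in $[-1,1]$, each with mean $Dg$. By Chebyshev's inequality, it exceeds $\eps+\tau/2$ with probability at least $1-4/(b\tau^2)\ge1/2$. It follows that
\[
\Prob_{o\sim\nu}\big(\err(o,D)>\eps+\tau\big)\le1/10 .
\]
The output law $\nu=\E M(Y)$ of the algorithm in Step 2 meets the condition on $\nu$. Thus $m(\eps+\tau)\le2b$.

\textbf{Step 4: conclusion.}
Let $c_1>0$ be a small absolute constant. If $n^2\ge c_1\tau^4k$, then $2b\le Cn^2/(\tau^6k)$, which proves \eqref{eq:lower}.

Otherwise $b\le C\tau^{-2}$, and we always have $L\le n$. Change $Y$ into the constant input $(x_0,\dots,x_0)$ one block at a time, with two sweeps per block. The first inequality in \eqref{eq:sweep} holds for any values placed in the block and any contents of the other blocks, provided they are independent of $\pi_j$. Since $e_l\le\eta$, each sweep has expected length at most $4\sqrt{L\eta}$. So
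\[
\E\TV\big(M(Y),M(x_0,\dots,x_0)\big)\le8b\sqrt{L\eta}\le\frac{Cn}{\tau^2\sqrt k}\le\frac1{40}
\]
when $c_1$ is small enough. Step 3 now applies to $\nu=M(x_0,\dots,x_0)$, for every $D$. Drawing from $\nu$ uses no samples and is replicable. Hence $m(\eps+\tau)=0$, and \eqref{eq:lower} holds in this case too. \qed

\subsection{Proof of Lemma~\ref{lem:build}}

\textbf{Part (a).}
Take a replicable algorithm with $m$ samples and accuracy $\eps$. Let $a(o\mid X)$ be its probability of returning $o$ on input $X$. Equip $\Out\times[0,1]$ with the product of counting and Lebesgue measure, and define
\[
p_D(o,s)=\Prob_{X\sim D^m}\big(a(o\mid X)>s\big),\qquad u_D=(p_D-1/4)_+ .
\]
Then $\int p_D=1$ and $\|u_D\|\le1$. Replicability gives
\[
\int p_D^2=\E\sum_o\min\{a(o\mid X),a(o\mid X')\}\ge9/10 .
\]
Let $\chi_D(o)$ be $(\eps+\tau-\err(o,D))/\tau$ clipped to $[0,1]$, and put $\psi_D=\chi_Du_D$. The answers with error above $\eps$ contribute at most $1/10$ to $\int p_D$, and hence also to $\int p_D^2$. On all other answers $\chi_D=1$. Since $(p-1/4)_+^2\ge p^2-p/2$,
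\[
\|\psi_D\|^2\ge\tfrac9{10}-\tfrac1{10}-\tfrac12=\tfrac3{10}.
\]
On input $x$, let $D=P_x$, draw $(o,s)$ from the density $\psi_D^2/\|\psi_D\|^2$, and return $o$. This defines $M(x)$. Its output always has error at most $\eps+\tau$. Define $M_i(x_{-i})$ in the same way from $D_i=P_{x_{-i}}$.

We first bound the changes in $p_D$; a similar estimate underlies the subsampling analysis of \citet{blanc2023}. Generate $X$ from $m$ independent uniform indices in $[n]$. Let $E_i$ be the event that index $i$ is not used, and put $v_i=\Ind_{E_i}/\Prob(E_i)-1$. For fixed $(o,s)$,
\[
p_{D_i}-p_D=\E\big[v_i\,\Ind\{a(o\mid X)>s\}\big].
\]
The Gram matrix of the $v_i$ has diagonal entries $v=(1-1/n)^{-m}-1\le8m/(7n)$. Its off-diagonal entries all equal $v'=(1-2/n)^m(1-1/n)^{-2m}-1\le0$. It is positive semidefinite, so $v+(n-1)v'\ge0$. Its largest eigenvalue is therefore $v-v'\le vn/(n-1)\le2m/n$. It follows that, pointwise,
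\[
\sum_i(p_{D_i}-p_D)^2\le2m/n .
\]
Also $|p_{D_i}-p_D|\le m/n\le1/8$. So $u_D$ and all the $u_{D_i}$ vanish outside $\{p_D>1/8\}$, a set of measure at most $8$. Thus
\begin{equation}\label{eq:ucost}
\sum_i\|u_D-u_{D_i}\|^2\le16m/n .
\end{equation}
Since $\TV(D,D_i)\le1/n$, we have $|\chi_D-\chi_{D_i}|\le2/(n\tau)$. Hence
\[
\sum_i\|\psi_D-\psi_{D_i}\|^2\le2\sum_i\|u_D-u_{D_i}\|^2+\frac{8}{n\tau^2}.
\]
Discarding $s$ cannot increase Hellinger distance, so
\[
h\big(M(x),M_i(x_{-i})\big)\le\Big\|\frac{\psi_D}{\|\psi_D\|}-\frac{\psi_{D_i}}{\|\psi_{D_i}\|}\Big\|\le\frac{2\|\psi_D-\psi_{D_i}\|}{\|\psi_D\|}.
\]
Squaring and summing proves (a).

\textbf{Part (b).}
Take an algorithm with $m_0=m_0(\eps)$ samples. Work in $\ell^2(\Out)$, and let $u_D$ be the square root of its output law under $D^{m_0}$. Then $\|u_D\|=1$ and $\|\chi_Du_D\|^2\ge9/10$. Moreover, $\|u_D-u_{D_i}\|^2\le2\TV(D^{m_0},D_i^{m_0})\le2m_0/n$. Repeat the argument above with $2m_0$ on the right of \eqref{eq:ucost}. \qed

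\subsection{Proof of Lemma~\ref{lem:transfer}}

We may fix the analyst's coins. Following \citet{steinke2020}, draw $2n$ independent points $Z_i^\pm\sim P$ and independent uniform signs $\sigma_i$. Let the holdout consist of the points $Z_i=Z_i^{\sigma_i}$. Let $q_{i,t}$ be the conditional probability that $\sigma_i=1$, given all $2n$ points, the other signs and the first $t$ answers. This is a martingale in $t$ with $q_{i,0}=1/2$.

Condition on this information after round $t-1$, and write $q=q_{i,t-1}$. Let $\mu_\pm$ be the laws of the next answer when $\sigma_i=\pm1$, and put $\bar\mu=q\mu_++(1-q)\mu_-$. Let $x^t$ be the vector of query values on the holdout. The distribution $\nu=M_i(x^t_{-i})$ does not depend on $\sigma_i$. Since $\bar\mu\ge q(1-q)(\mu_++\mu_-)$, Bayes' rule gives
\begin{align*}
\E(q_{i,t}-q)^2&=q^2(1-q)^2\sum_o\frac{(\mu_+(o)-\mu_-(o))^2}{\bar\mu(o)}\\
&\le2q(1-q)\,h^2(\mu_+,\mu_-)\ \le\ 2\big[q\,h^2(\mu_+,\nu)+(1-q)\,h^2(\mu_-,\nu)\big].
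\end{align*}
The last step bounds the variance of a Hilbert space valued variable by its mean squared distance from a fixed point. The final bracket is the conditional expectation of $h^2(M(x^t),M_i(x^t_{-i}))$. Taking expectations and summing over $i$ and $t$, we obtain
\[
\sum_i\E(q_{i,k}-1/2)^2\le2k\eta .
\]

Define a function $g:\Z\to[-1,1]$ from the answers as follows. If no answer has error above $\eps+\tau$, let $g=0$. Otherwise take the first such round $t$, and let $g=g'\circ\varphi_t$, where $g'\in\mathcal G_{a_t}$ satisfies $D_tg'>\eps+\tau$. In that case, the mean of $g$ on the holdout is at most $\eps$. The unused points $Z_i^{-\sigma_i}$ are independent of $g$. Therefore
\begin{align*}
\tau\,\Prob(\text{failure})&\le\E\Big[Pg-\frac1n\sum_ig(Z_i)\Big]=\frac1n\sum_i\E\big[\sigma_i\big(g(Z_i^-)-g(Z_i^+)\big)\big]\\
&\le\frac4n\sum_i\E|q_{i,k}-1/2|\le4\sqrt{\frac{2k\eta}{n}}\le\frac\tau3 .
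\end{align*}
This proves the lemma. \qed

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:main}}

Apply Lemmas~\ref{lem:build} and~\ref{lem:transfer}, each with slack $\tau/2$. With part (a) and $m=\max\{1,m(\eps)\}$, it suffices that
\[
n\ge8m\qquad\text{and}\qquad n^2\ge Ck(m+\tau^{-2})/\tau^2 .
\]
With part (b), it suffices that $n\ge Ckm_0(\eps)/\tau^2$ and $n^2\ge Ck/\tau^4$. These conditions give the two terms in \eqref{eq:upper}. \qed

\section{Proof of Results in Section~\ref{sec:risk}}\label{app:risk}

\begin{proof}[Proof of Corollary~\ref{cor:grid}]
The median on the grid is a task: the tests for an answer $y$ are $\Ind\{x<y\}-1/2$ and $1/2-\Ind\{x\le y\}$. Let $k_0=\lfloor c\log^*R\rfloor$. Apply \eqref{eq:binom} to $k_0$ queries, with $\alpha=1/2$, $\eps=2/5$, $N=11k_0$ and $\beta=1/(10Nk_0)$. If $c$ is small enough, Lemma~\ref{lem:ramsey} gives $R_0\le R$, so all the losses lie on the grid. For $n<k_0$, the right side of \eqref{eq:binom} equals $1/5$. Hence $n^*(k_0,2/5)\ge k_0$.

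Write $m=m(3/10)$. By \eqref{eq:upper} with $\tau=1/10$,
\[
k_0\le C\big(m+\sqrt{k_0(m+1)}\big).
\]
For $R$ large enough, this gives $m\ge c\log^*R$. Now apply \eqref{eq:lower} with $\eps=1/4$ and $\tau=1/20$.
\end{proof}

\end{document}
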